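# A DETERMINANT PROOF OF WORST-CASE SPARSE SUBSPACE RECOVERY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sparse principal subspace can be estimated by maximizing the smallest fraction of variance retained by any of the $k$ leading components. The main statistical theorem for this estimator bounds its distance from the population eigenspace under a general covariance. The existing proof adds $k$ eigenvalue inequalities and then converts the loss of trace into an angle. We multiply the inequalities instead. After a shift, the same determinant appears on both sides and cancels, and the arithmetic–geometric mean inequality finishes the proof. The only other tool is the min–max formula for eigenvalues. We obtain every conclusion of the theorem under its original hypotheses, and the factor $\lambda_1/\lambda_k$ disappears from the bound.

## 1 INTRODUCTION

Sparse principal component analysis looks for a subspace that carries much of the variance and involves few coordinates. The usual estimator maximizes the trace of the projected sample covariance [8]. The paper *Worst-Case Sparse Principal Subspace Estimation* [1] shows that this objective can abandon a weak component, and replaces it by the worst of $k$ retention ratios. Its main theorem [1, Theorem 7] states that every global maximizer of the new criterion is close to the population eigenspace, provided that the sparse principal submatrices and the normalizers are accurate. That theorem is our subject.

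The proof in [1] first bounds each retained eigenvalue from below. It then sums these bounds and returns to the analysis of the trace, splitting the estimate along the target and its orthogonal complement and applying Ky Fan's principle. This part amounts to the curvature lemma of Vu and Lei [8], and the shortest route to it that we know is an identity of Reiß and Wahl [7]. On either route, errors in different directions are weighted by different eigenvalue gaps, and further estimates are needed to remove the weights.

Our starting point is that the criterion controls *ratios* of eigenvalues, and ratios are naturally multiplied. A weight matrix $\mathbf G$ does not factor out of $\operatorname{tr}(\mathbf A^\top\mathbf G\mathbf A)$, but it does factor out of $\det(\mathbf A^\top\mathbf G\mathbf A)$. Taking a product therefore leaves no weights to remove.

### CONTRIBUTIONS

- **A simpler proof of the whole theorem.** One chain of inequalities gives the eigenvalue bounds, and their product gives the angle bound. The proof uses no auxiliary estimator on the true support, no block decomposition of the estimate, no Ky Fan principle and no curvature lemma.
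- **A stronger conclusion from the same lines.** The numerator $\theta\lambda_1+\varepsilon$ in the original bound becomes $\theta\lambda_k+\varepsilon$. This lowers the sufficient sample size by a factor $(\lambda_1/\lambda_k)^2$. The summed inequality cannot give this improvement.

The spectral shift is classical, and determinants have been used to compare subspaces before (for the attributions, see Appendix A).

**Notation.** We follow [1]. The eigenvalues $\lambda_j(\mathbf M)$ are in decreasing order, $\mathbf M_S$ is a principal submatrix, $\preccurlyeq$ is the Loewner order and $[k]=\{1,\dots,k\}$. The set $\mathcal V_s^k$ consists of the $d\times k$ matrices with orthonormal columns and at most $s$ non-zero rows. For two such matrices, $\sin^2\angle(\mathbf U,\mathbf V)=1-\|\mathbf V^\top\mathbf U\|_F^2/k$.

## 2 PROBLEM FORMULATION

**The setting.** The theorem is deterministic, so we keep only the deterministic part of the model in [1].

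**Setting 1** (A sparse eigenspace with a gap)**.** Let $1\le k\le s\le d$, $d\ge2$ and $\gamma\in(0,1)$. The symmetric $d\times d$ matrix $\boldsymbol\Sigma$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_d\ge\lambda_{d+1}:=0$, with $\lambda_k>0$ and $\lambda_{k+1}\le(1-\gamma)\lambda_k$. Its leading eigenvectors form a matrix $\mathbf V=[\mathbf v_1,\dots,\mathbf v_k]\in\mathcal V_s^k$. We are given a symmetric matrix $\widehat{\boldsymbol\Sigma}$, for example a sample covariance.

**The criterion.** Given positive normalizers $\kappa_1,\dots,\kappa_k$, the estimator maximizes

$$
\widehat R(\mathbf U)=\min_{j\in[k]}\frac{\lambda_j(\mathbf U^\top\widehat{\boldsymbol\Sigma}\mathbf U)}{\kappa_j}
\qquad\text{over }\mathbf U\in\mathcal V_s^k. \tag{1}
$$

The two choices in [1] are $\kappa_j=\lambda_j(\widehat{\boldsymbol\Sigma})$ and the *sparse normalizers* $\kappa_j=\max_{j\le|S|\le s}\lambda_j(\widehat{\boldsymbol\Sigma}_S)$. We allow any choice.

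**The errors.** As in [1], put

$$
\varepsilon=\max_{|S|\le s}\|\widehat{\boldsymbol\Sigma}_S-\boldsymbol\Sigma_S\|_{\rm op},\qquad
\eta=\max_{j\in[k]}\Big|\frac{\kappa_j}{\lambda_j}-1\Big|,\qquad
\theta=1-\frac{(1-\varepsilon/\lambda_k)(1-\eta)}{1+\eta}.
$$

## 3 RECOVERY BY A PRODUCT OF EIGENVALUES

### 3.1 THE GUARANTEE UNDER A GENERAL COVARIANCE

**Theorem 2** (Recovery without the condition number)**.** *In Setting 1, suppose that $\varepsilon<\lambda_k$ and $\eta<1$, and let $\hat{\mathbf V}$ be any global maximizer of (1).*

*(i) We have $0\le\theta\le\varepsilon/\lambda_k+2\eta$, and $\lambda_j(\hat{\mathbf V}^\top\boldsymbol\Sigma\hat{\mathbf V})\ge(1-\theta)\lambda_j-\varepsilon$ for every $j\in[k]$.*

*(ii) The subspace error satisfies*

$$
\sin^2\angle(\hat{\mathbf V},\mathbf V)\le\frac{\theta\lambda_k+\varepsilon}{\gamma\lambda_k}\le\frac2\gamma\Big(\frac{\varepsilon}{\lambda_k}+\eta\Big). \tag{2}
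$$

*(iii) The sparse normalizers satisfy $\eta\le\varepsilon/\lambda_k$, with no assumption on the size of $\varepsilon$ or $\eta$ (for the proof, see Appendix B.1).*

Since $\theta\ge0$ and $\lambda_k\le\lambda_1$, parts (i) and (ii) give the angle bound in the form stated in [1],

$$
\sin^2\angle(\hat{\mathbf V},\mathbf V)\le\frac{\theta\lambda_1+\varepsilon}{\gamma\lambda_k}
\le\frac1\gamma\Big[\frac{\lambda_1}{\lambda_k}\Big(\frac{\varepsilon}{\lambda_k}+2\eta\Big)+\frac{\varepsilon}{\lambda_k}\Big].
$$

Parts (i) and (iii) are the remaining assertions of [1, Theorem 7], so that theorem is recovered in full.

The mechanism is as follows. Let $\mathbf A=\mathbf V^\top\hat{\mathbf V}$, let $\mathbf G$ be the diagonal matrix of the gaps $\lambda_j-\lambda_{k+1}$, and let $c=1-(\theta\lambda_k+\varepsilon)/(\gamma\lambda_k)$, which we may take to be positive. Part (i) implies that each eigenvalue of $\mathbf A^\top\mathbf G\mathbf A$ is at least $c$ times the corresponding eigenvalue of $\mathbf G$. Multiplying and cancelling $\det\mathbf G$ gives $\det(\mathbf A^\top\mathbf A)\ge c^k$. The squared cosines of the principal angles thus have geometric mean at least $c$, and hence arithmetic mean at least $c$.

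### 3.2 SAMPLE SIZE

Call a random vector $\mathbf x$ $\sigma$-sub-Gaussian if $\mathbb E e^{\langle\mathbf u,\mathbf x\rangle}\le e^{\sigma^2\|\mathbf u\|_2^2/2}$ for all $\mathbf u$.

**Corollary 3** (Sample complexity)**.** *In Setting 1, let $\widehat{\boldsymbol\Sigma}=\frac1n\sum_i\mathbf x_i\mathbf x_i^\top$ for i.i.d. $\sigma$-sub-Gaussian vectors with covariance $\boldsymbol\Sigma$, and use the sparse normalizers. There is an absolute constant $C$ such that, for $\alpha,\delta\in(0,1)$ and*

$$
n\ge\frac{C\sigma^4}{\alpha^2\gamma^2\lambda_k^2}\big(s\log d+\log(1/\delta)\big),
$$

*with probability at least $1-\delta$ all global maximizers of (1) have $\sin^2\angle(\hat{\mathbf V},\mathbf V)\le\alpha$ (for the proof, see Appendix B.2).*

The requirement in [1, Corollary 11] carries an additional factor $(\lambda_1/\lambda_k)^2$.

## 4 LIMITATIONS

Like the original, Theorem 2 does not assert that an efficient algorithm finds a maximizer. We do not revisit the ascent and termination statement [1, Theorem 5], which follows directly from the acceptance rule of that paper's algorithm. The sample size still depends on $\lambda_1$ through $\sigma^2\ge\lambda_1$, and we do not claim that it is minimax optimal.

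## 5 CONCLUSION

The worst-case criterion gives relative control of every retained eigenvalue. Adding the resulting inequalities discards that control and calls for a curvature argument. Multiplying them preserves it, and proves a stronger recovery theorem by cancelling one determinant.

# SUPPLEMENTARY MATERIAL

## A RELATED WORK

**The worst-case estimator.** The criterion, the quantities $\varepsilon,\eta,\theta$ and parts (i) and (iii) of Theorem 2 are due to [1], which builds on the study of general covariances in [6]. Our Steps 1 and 3 condense the corresponding arguments of [1]. In Step 1 we compare the maximizer directly with $\mathbf V$, where [1] uses the empirical eigenvectors on the true support. The substantive change is Step 2.

**From trace to angle.** The curvature lemma [8, Lemma 4.2] bounds the sum of squared sines by the loss of trace divided by the eigengap. Reiß and Wahl [7, Lemma 2.6 and (2.21)] derive this bound by shifting the spectrum by $\lambda_{k+1}$, writing the loss as two weighted sums of projector norms, dropping one sum and bounding the weights in the other by the smallest gap. To reach the theorem of [1], one must then bound the leading eigenvalues by the largest. We use the same shift, but a single cancellation replaces the identity and these two extremal estimates.

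**Rayleigh–Ritz bounds and determinants.** For $k=1$, Step 2 is Eckart's overlap inequality [2]. Extensions to invariant subspaces go back to Weinberger [10]; see [4, §2.2]. Knyazev and Argentati [5, Theorem 2.3] compare products of shifted Ritz values with products of squared cosines. They shift by the bottom of the spectrum and bound eigenvalue errors by angles, which is the opposite direction to the one needed here. The quantity $\det(\mathbf A^\top\mathbf A)$ is the determinant similarity used in subspace tracking [11]. We claim no priority for the elementary matrix inequality in Step 2. Our contribution is its use to simplify and strengthen the recovery theorem.

## B PROOFS

We use the arithmetic–geometric mean inequality and the min–max formula [3, §4.2], which states that for symmetric $\mathbf M$,

$$
\lambda_j(\mathbf M)=\max_{\dim L=j}\ \min_{\mathbf x\in L,\ \|\mathbf x\|_2=1}\mathbf x^\top\mathbf M\mathbf x. \tag{S1}
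$$

In particular, increasing a quadratic form cannot decrease any eigenvalue, and changing it by at most $\varepsilon$ on unit vectors changes each eigenvalue by at most $\varepsilon$.

### B.1 PROOF OF THEOREM 2

Write $\mu_j=\lambda_j(\hat{\mathbf V}^\top\boldsymbol\Sigma\hat{\mathbf V})\ge0$.

**Step 1, compare with the target.** For $\mathbf U\in\mathcal V_s^k$, every vector in the range of $\mathbf U$ is $s$-sparse. By (S1), the ordered eigenvalues of $\mathbf U^\top\widehat{\boldsymbol\Sigma}\mathbf U$ and $\mathbf U^\top\boldsymbol\Sigma\mathbf U$ therefore differ by at most $\varepsilon$. Applying this to $\mathbf V$ and to $\hat{\mathbf V}$ gives, for every $j\in[k]$,

$$
\frac{1-\varepsilon/\lambda_k}{1+\eta}
=\min_{i\in[k]}\frac{\lambda_i-\varepsilon}{(1+\eta)\lambda_i}
\le\widehat R(\mathbf V)\le\widehat R(\hat{\mathbf V})
\le\frac{\mu_j+\varepsilon}{(1-\eta)\lambda_j}. \tag{S2}
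$$

Thus $\mu_j\ge(1-\theta)\lambda_j-\varepsilon$. The bounds on $\theta$ follow from $1-2\eta\le\frac{1-\eta}{1+\eta}\le1$. This proves (i).

**Step 2, shift and multiply.** Put $c=1-(\theta+\varepsilon/\lambda_k)/\gamma\le1$. We must show that $\sin^2\angle(\hat{\mathbf V},\mathbf V)\le1-c$, so we may assume $c>0$. For $j\in[k]$ the gap $g_j=\lambda_j-\lambda_{k+1}$ is at least $\gamma\lambda_j$, so (i) gives

$$
\lambda_j-\mu_j\le(\theta+\varepsilon/\lambda_k)\lambda_j\le(1-c)g_j.
$$

Let $\mathbf G=\operatorname{diag}(g_1,\dots,g_k)$ and $\mathbf A=\mathbf V^\top\hat{\mathbf V}$. Dropping the non-positive eigenvalues of $\boldsymbol\Sigma-\lambda_{k+1}\mathbf I$ gives $\boldsymbol\Sigma-\lambda_{k+1}\mathbf I\preccurlyeq\mathbf V\mathbf G\mathbf V^\top$, and hence $\hat{\mathbf V}^\top\boldsymbol\Sigma\hat{\mathbf V}-\lambda_{k+1}\mathbf I\preccurlyeq\mathbf A^\top\mathbf G\mathbf A$. By the last display and (S1),

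$$
0<c\,g_j\le\mu_j-\lambda_{k+1}\le\lambda_j(\mathbf A^\top\mathbf G\mathbf A).
$$

The product over $j$ reads $c^k\det\mathbf G\le\det\mathbf G\cdot\det(\mathbf A^\top\mathbf A)$. Cancel $\det\mathbf G$ and apply the arithmetic–geometric mean inequality to the eigenvalues of $\mathbf A^\top\mathbf A$ to obtain

$$
c\le\det(\mathbf A^\top\mathbf A)^{1/k}\le\frac{\operatorname{tr}(\mathbf A^\top\mathbf A)}{k}=1-\sin^2\angle(\hat{\mathbf V},\mathbf V).
$$

Together with $\theta\le\varepsilon/\lambda_k+2\eta$, this proves (ii).

**Step 3, the normalizers.** The sparse normalizer $\kappa_j$ is the right side of (S1) for $\mathbf M=\widehat{\boldsymbol\Sigma}$, with $L$ restricted to subspaces supported on at most $s$ coordinates. Replacing $\widehat{\boldsymbol\Sigma}$ by $\boldsymbol\Sigma$ changes this value by at most $\varepsilon$. The new value is $\lambda_j$, because the unrestricted maximizer $\operatorname{span}(\mathbf v_1,\dots,\mathbf v_j)$ obeys the restriction. So $|\kappa_j-\lambda_j|\le\varepsilon$, which proves (iii). ■

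**Remark 4** (Approximate maximizers). Optimality enters only through (S2). Parts (i) and (ii) therefore hold for every feasible $\hat{\mathbf V}$ with $\widehat R(\hat{\mathbf V})\ge(1-\varepsilon/\lambda_k)/(1+\eta)$, which also recovers [1, Remark 10].

**Remark 5** (What summation loses). Take $k=2$, $\varepsilon=0$, $\boldsymbol\Sigma=\operatorname{diag}(\ell,1,1-\gamma)$ and $\mathbf U=[\mathbf e_1,\mathbf e_3]$. For any $\theta>0$ and $\ell\ge\max(1,\gamma/\theta)$, the summed inequality $\operatorname{tr}(\mathbf U^\top\boldsymbol\Sigma\mathbf U)\ge(1-\theta)(\lambda_1+\lambda_2)$ holds, yet $\sin^2\angle(\mathbf U,\mathbf V)=\frac12$. Taking $\theta<\gamma/2$ shows that (2) cannot be deduced from that inequality.

**Remark 6** (Sharpness for general normalizers). Let $k\ge2$, $s=d=2k$ and $\ell\ge1$, and take

$$
\widehat{\boldsymbol\Sigma}=\boldsymbol\Sigma=\operatorname{diag}\big(\ell,\ \mathbf I_{k-1},\ (1-\gamma)\mathbf I_k\big),\qquad
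\kappa_1=(1+\eta)\ell,\qquad\kappa_2=\dots=\kappa_k=1-\eta.
$$

Choose $\eta>0$ so small that $\theta=2\eta/(1+\eta)\le\gamma$, and put $c=1-\theta/\gamma$. Let $\mathbf U$ have columns $\mathbf e_1$ and $\sqrt c\,\mathbf e_j+\sqrt{1-c}\,\mathbf e_{k+j}$ for $2\le j\le k$. Then $\mathbf U^\top\boldsymbol\Sigma\mathbf U=\operatorname{diag}(\ell,(1-\theta)\mathbf I_{k-1})$, so every ratio in (1) equals $1/(1+\eta)$. The first ratio can never exceed this value, so $\mathbf U$ is a global maximizer. Its error is $(1-1/k)\theta/\gamma$, which matches the first bound in (2) up to the factor $1-1/k$ at every condition number.

### B.2 PROOF OF COROLLARY 3

We use the sub-Gaussian covariance bound [9, Theorem 6.5]. It provides absolute constants $c_1,c_2,c_3>0$ such that, for each fixed $S$ of size $s$ and every $t>0$,

$$
\Pr\left[\frac{\|\widehat{\boldsymbol\Sigma}_S-\boldsymbol\Sigma_S\|_{\rm op}}{\sigma^2}\ge c_1\Big(\sqrt{\frac sn}+\frac sn\Big)+t\right]\le c_2e^{-c_3n\min(t,t^2)}.
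$$

Put $t=\alpha\gamma\lambda_k/(8\sigma^2)$. Sub-Gaussianity implies $\boldsymbol\Sigma\preccurlyeq\sigma^2\mathbf I$, so $t<1$, and the hypothesis reads $nt^2\ge(C/64)(s\log d+\log(1/\delta))$. For a large enough absolute constant $C$, this gives both $c_1(\sqrt{s/n}+s/n)\le t$ and $d^sc_2e^{-c_3nt^2}\le\delta$.

There are at most $d^s$ sets of size $s$, and every smaller set lies in one of them. A union bound therefore gives $\varepsilon\le2t\sigma^2=\alpha\gamma\lambda_k/4$ with probability at least $1-\delta$. On that event Theorem 2(iii) gives $\eta\le\varepsilon/\lambda_k<1$, and (2) gives $\sin^2\angle(\hat{\mathbf V},\mathbf V)\le4\varepsilon/(\gamma\lambda_k)\le\alpha$. ■
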